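# Labels as Selectors: An Exponential Gain in Label Efficiency from Meta-Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-Semi spends its labels on deciding which pseudo-labeled samples to keep. Its authors argued that this uses supervision more effectively than training on the labels. We prove this claim, with an exponential margin, for narrow Gaussian kernel machines on the $d$-dimensional sphere. For a sufficiently narrow kernel, every predictor in the span of the labeled gradients needs $e^{\Omega(\sqrt d)}$ labels to learn a halfspace. Consistency regularization collapses to a constant for every weight and stopping time. The same model, trained by the 0-1 rule of Meta-Semi on pseudo-labels that contain only self-generated noise, needs $O(d)$ labels. More generally, for arbitrary labels and every fixed $k$, the rule matches the absolute loss of the best degree-$k$ polynomial with $O(d^k)$ labels, which is optimal. When a fixed labeled set is reused for many epochs, we obtain an agnostic classification guarantee on the unlabeled pool with polynomially many samples and steps. The gain arises because a sign test on a small mini-batch replaces the kernel by its ranks. A labeled batch of size $b$ resolves $\Theta(\log b)$ polynomial degrees.

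## 1 Introduction

Semi-supervised learning (SSL) addresses problems in which inputs are plentiful and labels are not. The prevailing recipe trains on the labels and adds a consistency penalty on the unlabeled inputs [1, 2]. Its success depends on hyper-parameters, and there are often too few labels to tune them [3].

Wang, Guo, Song and Huang [4] proposed a different role for the labels. Their algorithm, *Meta-Semi*, keeps a pseudo-labeled sample exactly when its gradient has a nonnegative inner product with the gradient of a labeled mini-batch. They argue that labels are worth more as selectors than as training data. Their analysis, however, concerns stationary points of the labeled loss, which supervised training also reaches. There is even a reason to doubt the claim: the filter consults the labels only through the gradient that supervised training would have followed.

In this paper we show that the advantage exists and can be exponential. We study a Gaussian kernel machine whose bandwidth is too narrow, the classical example of a model that memorizes [5]. To isolate the effect of selection, we take each pseudo-label to be the current prediction plus a random sign. Without the filter, the expected update is zero.

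With the filter, the model becomes an agnostic learner. It attains the guarantee of $L_1$ polynomial regression [6] with the optimal order of labels, for every bandwidth below a threshold (Theorem 1). For sufficiently narrow kernels, no combination of subexponentially many labeled gradients, in the range $n=e^{o(\sqrt d)}$, predicts even a halfspace (Theorem 2). The gain persists when the labels are reused and the unlabeled pool has polynomial size (Theorem 3).

These results compare two uses of the labels in the *same* model, which is the comparison made in [4]. They do not separate SSL from all supervised algorithms, since a well-tuned kernel also learns degree-$k$ polynomials from about $d^k$ labels [7].

## 2 Related Work

**Meta-reweighting.** Ren et al. [8] introduced one-step reweighting by a trusted batch, and Meta-Semi [4] uses a 0-1 version for SSL. Subsequent theory gives descent guarantees [9] and stability bounds on the validation gap [10]. Zhang et al. [11] prove that meta-reweighting separates clean from noisy samples when the tangent kernel already separates the classes. Driss et al. [12] show that an oracle for subset selection can recover the useful part of a mixed data source. Jackson and Schulman [13] explain label gradient alignment in a simplified model through the principal components of the unlabeled data. Label synthesis accelerates learning when the teacher knows the target [14]. Our results need no informative pseudo-labels, class-separating kernel or knowledge of the target. To our knowledge, they are the first agnostic, label-optimal guarantee for gradient-alignment selection and the first exponential separation from training on the labels.

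**Local kernel machines.** Bengio et al. [5] identified the curse of dimensionality for local kernels. Nadler et al. [15] showed that Laplacian regularization degenerates with unlimited unlabeled data, and Proposition 3 is a version of that phenomenon. Networks with sinusoidal activations and a large initialization display the same extreme memorization [16].

**Subsampling and boosting.** We show that Meta-Semi behaves like stochastic boosting [17] of a subsampled nearest-neighbor rule. The rank weights of that rule are classical [18], and boosting nearest-neighbor smoothers is known to be potentially unstable [19]. Our contribution is to derive the rule from the meta gradient and to analyze its spectrum and its boosted iterates in high dimension. The proofs borrow the potential argument of online gradient descent [20], the rounding step of [6], averaging over random subspaces as in [21], and anti-concentration of maxima in the spirit of [22].

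## 3 Method

We first specify the model and the selection rule. We then compute the expected accepted update and use it to bound the population loss.

### 3.1 Problem Setup

Let $\mu$ be the uniform distribution on the unit sphere of $\mathbb R^d$, $d\ge3$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The space $\mathcal H_j$ of spherical harmonics of degree $j$ has dimension $N_j$ and orthogonal projection $\Pi_j$. The polynomials of degree at most $k$ form $\mathcal P_k=\bigoplus_{j\le k}\mathcal H_j$, and $N_k=\Theta(d^k)$ for fixed $k$. We set $\operatorname{sgn}(0)=1$.

A labeled example $(x,y)$ has $x\sim\mu$ and $\mathbb E|y|<\infty$. The conditional law of $y$ is arbitrary. The risk is $R(f)=\mathbb E|y-f(x)|$.

The model $f_\theta(x)=\theta\cdot\phi(x)$ has kernel
$$K(x,u)=\phi(x)\cdot\phi(u)=e^{-s|x-u|^2/2}=e^{s(x\cdot u-1)}.$$
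We measure locality by $\beta=s/\sqrt d$, the standard deviation of $\log K$ between independent inputs.

We use the absolute loss on labeled samples and the squared loss on pseudo-labeled ones. The rule of [4, Eqs. (9)–(10)] then reads as follows.

> **Algorithm 1: Meta-Semi with self-generated pseudo-labels.**
>
> Set $f_0=0$. For $t=0,\dots,T-1$:
>
> 1. Draw $b$ labeled examples $(x_i,y_i)$. Put $r_i=\operatorname{sgn}(y_i-f_t(x_i))$ and $S_t=\sum_i r_iK(x_i,\cdot)$.
> 2. Draw $m$ unlabeled inputs $u_j$. Put $\hat y_j=f_t(u_j)+\xi_j$, with independent uniform signs $\xi_j$.
> 3. Put $w_j=\mathbf 1\{\xi_jS_t(u_j)\ge0\}$ and $W=\sum_jw_j$.
> 4. Put $f_{t+1}=f_t+\frac{\alpha}{W}\sum_jw_j\xi_jK(u_j,\cdot)$, with no update if $W=0$.
>
> Return $\bar f=\frac1T\sum_{t<T}f_t$.

Here $\xi_jS_t(u_j)$ is exactly the inner product between the labeled gradient and the gradient of sample $j$. Until Section 4.3 all draws are fresh, so the algorithm uses $n=bT$ labels.

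### 3.2 From Meta Gradients to Ranks

Let $\tau=x\cdot u$ for independent $x,u\sim\mu$, and let $F$ be its distribution function. Put $Z=\mathbb EK(x,u)$ and $\psi=bF^{b-1}$. Define a smoothing operator and a *rank operator* by
$$Ag(x)=\frac1Z\int K(x,u)g(u)\,d\mu(u),\qquad \Gamma g(x)=\int\psi(x\cdot u)g(u)\,d\mu(u).$$
They act on $\mathcal H_j$ as scalars $\lambda_j$ and $\gamma_j$. The rank operator does not depend on the bandwidth.

Let $\mathbb E_t$ denote expectation given everything before step $t$. Write
$$h_t=\operatorname{sgn}S_t,\qquad \bar r_t(x)=\mathbb E_t[\operatorname{sgn}(y-f_t(x))\mid x].$$

**Proposition 1.** *Let $2\le b<d$. Put $\eta=\alpha Z(1-2^{-m})$, $\delta^2=2b^2\log b/\beta$ and $D_j=\binom{b+j-1}{j}$.*

*(i) We have $f_{t+1}=f_t+\eta Ah_t+\zeta_t$. The term $\zeta_t$ has mean zero given the past and the labeled batch, and $\mathbb E\|\zeta_t\|^2\le20\eta^2e^{2\beta^2}/m$.*

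*(ii) We have $\mathbb E_th_t=\Gamma\bar r_t+e_t$, where for every $q\in L^2(\mu)$,*
$$|\langle q,e_t\rangle|\le\delta\Big(\sum_j\frac{D_j}{N_j}\|\Pi_jq\|^2\Big)^{1/2}.\tag{1}$$
*If $b=2$, then $e_t=0$.*

*Proof.* See Appendix B.

**Interpretation of the rank operator.** Supervised training transmits a residual from $x$ to $u$ with weight $K(x,u)$. For large $\beta$ these weights are so uneven that one label decides the prediction. The sign test also listens to the nearest label, but only within the current mini-batch, and it discards the magnitude. Averaged over batches, each residual receives the weight $\psi\le b$, which depends only on its rank.

The resulting signal at degree $j$ has size about $N_j^{-1/2}$. A bound on $\|e_t\|$ alone would not protect so weak a signal. Inequality (1) shows that the error shrinks at the same rate in each degree.

### 3.3 Generalization Analysis

The update is useful at degree $j$ when $\gamma_j>0$. In high dimension this depends only on the batch size.

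**Definition 1.** Let $G_b^*$ be the maximum of $b$ independent standard Gaussians. Let $\kappa_j=\mathbb E\,\mathrm{He}_j(G_b^*)/\sqrt{j!}$, where $\mathrm{He}_j$ is the probabilists' Hermite polynomial. The batch size $b$ *resolves degree $k$* if $\kappa_0,\dots,\kappa_k>0$. In that case put
$$\kappa=\tfrac12\min_{j\le k}\kappa_j,\qquad N=N_k/\kappa^2.$$

For example, $b=2$ resolves degree one. Every degree is resolved by some batch size independent of $d$ (Proposition 4).

**Theorem 1.** *Fix $k\ge1$, $\varepsilon\in(0,1/10]$ and a batch size $b$ that resolves degree $k$. There are $d_0$ and $\beta_0$, depending only on $k,\varepsilon,b$, such that the following holds for all $d\ge d_0$ and all $\beta\ge\beta_0$. Put $\rho=\min\{1,s/d\}$, and suppose that*
$$T\ge N\max\{\varepsilon^{-2},\rho^2\varepsilon^{-4}\},\qquad m\ge\frac{20Ne^{2\beta^2}}{\varepsilon^2},\qquad \eta=\frac{\sqrt N}{\varepsilon\lambda_kT}.$$
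*Then, for every conditional law of the labels,*
$$\mathbb ER(\bar f)\le\inf_{p\in\mathcal P_k}\big\{(1+3\varepsilon)R(p)+\varepsilon\|p\|^2\big\}+5\varepsilon.\tag{2}$$

*Proof.* See Appendix C.

Thus $O(d^k/\varepsilon^4)$ labels suffice however narrow the kernel is, and $O(d^k/\varepsilon^2)$ suffice when $s\le\varepsilon d$. If $\mathbb E|y|\le1$, the best polynomial has norm at most $2\cdot3^{k+1}$ by (F4) below, so the excess risk is $O_k(\varepsilon)$. For small $\varepsilon$, no learner can guarantee (2) with at most $N_k/2$ labels (Appendix C).

For labels in $\{\pm1\}$, let $\mathrm{opt}$ be the infimum of the error over classifiers $c$ with $\|\Pi_{>k}c\|\le\varepsilon$. For a suitable $k$ depending only on $\varepsilon$, this class contains all halfspaces through the origin [6].

**Corollary 1.** *Under the conditions of Theorem 1, let $\vartheta$ be uniform on $[-1,1]$. The classifier $\operatorname{sgn}(\bar f-\vartheta)$ has expected error at most $\mathrm{opt}+7\varepsilon$.*

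## 4 Comparison with Training on the Labels

We now prove the separation, examine the consistency weight and the batch size, and treat finite data sets. In this section $C$ denotes an absolute constant.

### 4.1 Main Results

Any method whose updates are linear combinations of labeled gradients returns a predictor of the form
$$f=c_0+\sum_{i=1}^nc_iK(x_i,\cdot),\tag{3}$$
where we also allow a free offset. This covers every loss, learning rate, momentum, weight decay and stopping time.

**Theorem 2.** *Let $y=\operatorname{sgn}(v\cdot x)$ for a unit vector $v$, and put $L=\log(nd)$. With probability at least $1-3/d$ over $x_1,\dots,x_n$, every $f$ of the form (3) satisfies*
$$\Pr[\operatorname{sgn}f(x)\ne y]\ge\frac12-C\Big(\frac{L^{1/2}}{d^{1/4}}+\frac{L^{3/2}}\beta\Big).$$

*Proof.* See Appendix D.

The bound holds even if the coefficients are chosen with knowledge of $v$. Selection solves the same problem with linearly many labels.

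**Proposition 2.** *Let $y=\operatorname{sgn}(v\cdot x)$, $s\ge d$, $b=2$, $m\ge e^{2\beta^2}$ and $0<\alpha<1/T$. The expected error of $\operatorname{sgn}f_T$ is at most $C(d/n+1/d)^{1/3}$.*

*Proof.* See Appendix E.

*Table 1: Labels needed for a halfspace when $\beta\ge d^{3/4}$ and $d$ is large. The model is the same in every row.*

| Use of the labels | Goal | Labels |
|---|---|---|
| Any predictor of the form (3) | error $\le0.49$ | $e^{\Omega(\sqrt d)}$ |
| Meta-Semi (Proposition 2) | error $\le\varepsilon$ | $O(d/\varepsilon^3)$ |
| Consistency training, inverse-polynomial gap (Proposition 3) | $R\le0.9$ | $e^{\Omega(d)}$ |
| Meta-Semi (Theorem 1) | $R\le\varepsilon$ | $d^{O_\varepsilon(1)}$ |

### 4.2 Hyper-parameter Sensitivity

**Consistency weight.** Consistency training also uses unlabeled gradients, so Theorem 2 does not cover it. Let $(u,u')$ be an input and its perturbation, each with law $\mu$, and put $U(f)=\frac12\mathbb E(f(u)-f(u'))^2$. Assume a spectral gap $\iota\in(0,1]$, meaning that $U(f)\ge\iota\operatorname{Var}_\mu f$ for all $f$. Consider
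$$J(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i)+wU(f),$$
where $|y_i|\le1$ and the loss $\ell\ge0$ is smooth and convex in its first argument, with $\ell(y,y)=0$.

**Proposition 3.** *With probability at least $1-2n^2Z$, gradient flow on $J$ from $\theta=0$ satisfies*
$$\operatorname{Var}_\mu f_t\le12nZ/\iota\qquad\text{for all }w\ge0\text{ and all }t\ge0.$$
*Here $Z\le e^{-s/2}+e^{-d/8}$. For balanced labels in $\{\pm1\}$, it follows that $R(f_t)\ge1-\sqrt{12nZ/\iota}$.*

*Proof.* See Appendix F.

**Labeled batch size.** In Meta-Semi the batch size sets the resolution, a role normally played by the bandwidth.

**Proposition 4.** *If $b\ge e^{20k}$, then $\kappa_0,\dots,\kappa_k\ge1$. Conversely, for every $b\ge e^{20}$ there is a degree $j\le C\log b$ with $\kappa_j<0$. Hence the largest degree resolved by $b$ is $\Theta(\log b)$.*

*Proof.* See Appendix G. The constants are not optimized.

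At a degree with $\kappa_j<0$, the rank operator reverses the residual once $d$ is large.

### 4.3 Efficiency with a Fixed Data Set

The unlabeled batch in Theorem 1 has polynomial size when $\beta=O(\sqrt{\log d})$. For $\beta\gg\log^{3/2}d$, superpolynomially many inputs are unavoidable, because Theorem 2 applies to unlabeled centers too. This cost disappears when the goal is to label the given pool.

Let the pool consist of the inputs of $M$ independent examples with labels in $\{\pm1\}$. Only the first $n$ labels are revealed. Algorithm 1 now draws labeled batches from these $n$ examples and unlabeled batches from the whole pool, uniformly with replacement. Every drawn pool point receives a self-generated pseudo-label, including the points whose labels are known.

**Theorem 3.** *Fix $k,\varepsilon,b$ as in Theorem 1. There are $d_0$ and $C_1$, depending only on these, such that the following holds. Suppose that $d\ge d_0$, $\beta\ge d^k$, $m\ge1$, and*
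$$n\ge C_1N_k\log d,\qquad 2n\le M\le e^{d/16},\qquad T\ge\frac{4M^2N}{\varepsilon^4},\qquad \alpha(1-2^{-m})=\frac{M\sqrt N}{\varepsilon T}.$$
*Then $\operatorname{sgn}(\bar f-\vartheta)$ has expected error at most $\mathrm{opt}+5\varepsilon$ on the unlabeled pool points.*

*Proof.* See Appendix H.

Here the learning rate does not depend on the bandwidth. With $M=2n$, both the sample size and the number of steps can be polynomial in $d$.

## 5 Conclusion

For a local kernel machine, labels can be exponentially more valuable as selectors than as training data. The 0-1 test on a small mini-batch converts kernel values into ranks, and the resulting dynamics performs agnostic polynomial regression with the optimal order of labels.

The analysis keeps the selection rule of [4] but omits MixUp, moving averages and cross-entropy. It assumes fixed features, uniform inputs and symmetric pseudo-label noise. Whether the same mechanism accounts for the gains observed with deep networks remains open.

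## Broader Impact

This work is theoretical. It shows that a filter can transfer the information in a labeled set to data that contained none. A set used only for selection should therefore be treated as training data in evaluation and privacy audits.

# Appendix

## A Preliminaries

Facts (F1) and (F2) are standard; see [23] for the harmonic analysis.

**(F1)** The density of $\tau$ is proportional to $(1-t^2)^{(d-3)/2}$ and is at most $\sqrt d/2$. Also $\mathbb E\tau^2=1/d$, $\mathbb E\tau^4\le3/d^2$ and $\mathbb Ee^{c\tau}\le e^{c^2/(2d)}$. Hence $\Pr[\tau\ge t]\le e^{-dt^2/2}$ for $t\ge0$. Splitting at $\tau=1/2$ gives $Z\le e^{-s/2}+e^{-d/8}$.

**(F2)** Each $\mathcal H_j$ is irreducible under $O(d)$, and
$$\binom{d+j-2}j\le N_j\le2\binom{d+j-2}j,\qquad \frac{N_{j+1}}{N_j}\ge\frac{d+j-2}{j+1}.$$
Let $Q_j$ be the orthonormal polynomials of $\tau$, normalized by $Q_j(1)=\sqrt{N_j}$. The reproducing kernel of $\mathcal H_j$ is $\sqrt{N_j}Q_j(x\cdot u)$. By the Funk–Hecke formula,
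$$\gamma_j=\mathbb E[\psi(\tau)Q_j(\tau)]/\sqrt{N_j}.$$
The function $\psi$ is the density of the maximum of $b$ copies of $\tau$ relative to the law of $\tau$, and $\mathbb E\psi^2\le b$. As $d\to\infty$, the variable $\sqrt d\,\tau$ converges to a standard Gaussian with bounded moments of each order, and $Q_j(z/\sqrt d)\to\mathrm{He}_j(z)/\sqrt{j!}$ coefficientwise. Therefore
$$|\gamma_j|\le\sqrt{b/N_j},\qquad \lim_{d\to\infty}\sqrt{N_j}\,\gamma_j=\kappa_j.\tag{4}$$

**(F3)** We have $\lambda_j=I_{j+d/2-1}(s)/I_{d/2-1}(s)$, and these numbers are positive and decreasing [24]. The Bessel recurrence $I_\nu-I_{\nu+2}=\frac{2\nu+2}sI_{\nu+1}$ then gives
$$\frac s{d+2j+s}\le\frac{\lambda_{j+1}}{\lambda_j}\le\min\Big\{1,\frac sd\Big\}.$$

**(F4)** For $q\in\mathcal P_k$,
$$\|q\|_4\le3^{(k+1)/2}\|q\|,\qquad \|q\|\le3^{k+1}\|q\|_1.$$
Indeed, the Gaussian $L^4$ norm of a degree-$j$ polynomial is at most $3^{j/2}$ times its $L^2$ norm [25]. For a homogeneous polynomial, polar coordinates give the same bound on the sphere. Summing over harmonic components and using Cauchy–Schwarz proves the first inequality. The second follows from $\|q\|\le\|q\|_1^{1/3}\|q\|_4^{2/3}$.

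## B Proof of Proposition 1

**Part (i).** Condition on the past and the labeled batch. The $x_i$ are almost surely distinct, so $S_t$ is a nonzero analytic function and vanishes only on a null set. The $w_j$ are therefore fair coins independent of the $u_j$, and every accepted sample has $\xi_j=h_t(u_j)$.

Given $W\ge1$, the update is $\alpha Z$ times an average of $W$ independent functions with mean $Ah_t$. Each has squared norm
$$\mathbb EK^2/Z^2\le\mathbb Ee^{2s\tau}\le e^{2\beta^2}.$$
The mean update is thus $\eta Ah_t$. We have $\mathbb E[W^{-1}\mathbf 1_{W\ge1}]\le2\mathbb E(W+1)^{-1}\le4/m$ and $\|Ah_t\|\le1$. The law of total variance gives
$$\mathbb E\|\zeta_t\|^2\le\alpha^2Z^2\big(4e^{2\beta^2}/m+2^{-m}\big)\le20\eta^2e^{2\beta^2}/m.$$

**Part (ii).** Let $g_t(u)$ be the residual sign $r_i$ of the batch point nearest to $u$. Given $x_i$, that point is nearest with probability $F(x_i\cdot u)^{b-1}$. Summing over $i$ gives $\mathbb E_tg_t=\Gamma\bar r_t$. Hence $e_t=\mathbb E_t(h_t-g_t)$. For $b=2$ we have $h_t=g_t$ almost everywhere.

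For general $b$, suppose that the numbers $x_i\cdot u$ differ pairwise by more than $(\log b)/s$. The largest term of $S_t(u)$ then exceeds all the others combined, so $h_t(u)=g_t(u)$. By (F1), each pair violates this separation with probability at most $(\log b)/\beta$. Consequently
$$\mathbb E_t\|h_t-g_t\|^2\le\delta^2.\tag{5}$$

Let $X=(x_1,\dots,x_b)$. Let $P_X$ be the orthogonal projection onto functions invariant under all orthogonal maps that fix every $x_i$. It commutes with each $\Pi_j$, and $P_X(h_t-g_t)=h_t-g_t$.

We claim that $P_X$ has rank at most $D_j$ on $\mathcal H_j$. Write $u=(u',u'')$ with $u'\in\operatorname{span}X$. An invariant homogeneous polynomial of degree $j$ has the form $\sum_l|u''|^{2l}q_l(u')$, with $q_l$ homogeneous of degree $j-2l$. Harmonicity requires
$$\Delta q_l+(2l+2)(2l+d-b)\,q_{l+1}=0.$$
The polynomial is thus determined by $q_0$, which lies in a space of dimension $D_j$. This proves the claim.

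The batch $X$ is independent of the past and has a rotation-invariant law. The self-adjoint operator $\mathbb E_tP_X$ therefore commutes with $O(d)$. By irreducibility it is a scalar on $\mathcal H_j$, and taking the trace bounds that scalar by $D_j/N_j$. Finally,
$$|\langle q,e_t\rangle|=|\mathbb E_t\langle P_Xq,h_t-g_t\rangle|\le\langle q,(\mathbb E_tP_X)q\rangle^{1/2}\big(\mathbb E_t\|h_t-g_t\|^2\big)^{1/2}.$$
Together with (5), this proves (1). ∎

## C Proof of Theorem 1 and Corollary 1

**Choice of constants.** Choose $\beta_0\ge\sqrt{18k}$ so large that
$$3^{k+1}\delta\sqrt{D_{k+1}}\le\kappa\varepsilon.\tag{6}$$
Using (4), choose $d_0\ge\max\{18k,b+1\}$ so that, for $d\ge d_0$,
$$\gamma_j\ge\frac\kappa{\sqrt{N_j}}\quad(j\le k),\qquad \frac{\sqrt b+1}{\kappa}\sqrt{\frac{N_k}{N_{k+1}}}\le\varepsilon^2.\tag{7}$$
For $j<k$, (F2) and (F3) give
$$\frac{\lambda_{j+1}\sqrt{N_{j+1}}}{\lambda_j\sqrt{N_j}}\ge\frac\rho3\sqrt{\frac d{2k}}\ge1.$$
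It follows that, for $j\le k$,
$$\frac1{\lambda_j\gamma_j}\le\frac{\sqrt N}{\lambda_k},\qquad \frac{\lambda_j}{\gamma_j}\le\lambda_k\sqrt N,\qquad \frac1{\lambda_k}\le\sqrt N.\tag{8}$$

Decompose $f_t=p_t+z_t$, where $p_t=\eta\sum_{l<t}\Pi_{\le k}Ah_l$.

**The remainder.** By Proposition 1,
$$z_t=\eta\sum_{l<t}\Pi_{>k}A\,\mathbb E_lh_l+\eta\sum_{l<t}\Pi_{>k}A(h_l-\mathbb E_lh_l)+\sum_{l<t}\zeta_l.$$
By (F2),
$$\frac{D_j}{N_j}\le\prod_{i=0}^{j-1}\frac{b+i}{d-1+i}.$$
This product is nonincreasing in $j$, and at $j=k+1$ it is at most $2D_{k+1}/N_{k+1}$. Apply (1) with $q=\Pi_{>k}e_l$ and use (6). This gives $\|\Pi_{>k}e_l\|\le N_{k+1}^{-1/2}$. By (4), also $\|\Pi_{>k}\Gamma\bar r_l\|\le\sqrt{b/N_{k+1}}$. By (7), the first sum has norm at most
$$\eta T\lambda_k(\sqrt b+1)/\sqrt{N_{k+1}}\le\varepsilon.$$

The other two sums are martingales. Their root mean squared norms are at most
$$\eta\lambda_{k+1}\sqrt T\le\frac\rho\varepsilon\sqrt{\frac NT}\le\varepsilon\qquad\text{and}\qquad \eta\sqrt{\frac{20Te^{2\beta^2}}m}\le\frac1{\lambda_k\sqrt T}\le\varepsilon.$$
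Hence
$$\mathbb E\|z_t\|\le3\varepsilon\qquad(t\le T).\tag{9}$$
This step does not use the signs of the multipliers above degree $k$.

**The polynomial part.** Fix $p\in\mathcal P_k$ and define
$$\Phi_t=\sum_{j\le k}\frac{\|\Pi_j(p_t-p)\|^2}{\lambda_j\gamma_j},\qquad q_t=\sum_{j\le k}\frac{\Pi_j(p_t-p)}{\gamma_j}.$$
By (8), $\Phi_0\le\varepsilon\eta T\|p\|^2$. Expanding the square gives
$$\Phi_{t+1}=\Phi_t+2\eta\langle q_t,h_t\rangle+\eta^2\sum_{j\le k}\frac{\lambda_j}{\gamma_j}\|\Pi_jh_t\|^2.$$
Since $\|h_t\|=1$, the last term is at most $\eta^2\lambda_k\sqrt N\le\eta\varepsilon$. Since $\Gamma$ is self-adjoint and $\Gamma q_t=p_t-p$,
$$\mathbb E_t\langle q_t,h_t\rangle=\langle p_t-p,\bar r_t\rangle+\langle q_t,e_t\rangle.$$

The pointwise inequality $|y-p|\ge(y-p)\operatorname{sgn}(y-f_t)$ yields
$$\langle p_t-p,\bar r_t\rangle\le R(p)-R(f_t)+\|z_t\|.$$
By (1), (7), (F4) and (6),
$$|\langle q_t,e_t\rangle|\le\frac{\delta\sqrt{D_k}}\kappa\|p_t-p\|\le\varepsilon\|p_t-p\|_1\le\varepsilon\big(R(f_t)+R(p)+\|z_t\|\big).$$

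Take expectations, sum over $t<T$, and use $\Phi_T\ge0$ and (9):
$$\frac{1-\varepsilon}T\sum_{t<T}\mathbb ER(f_t)\le(1+\varepsilon)\big(R(p)+3\varepsilon\big)+\frac\varepsilon2\|p\|^2+\frac\varepsilon2.$$
Convexity of $R$ and $\varepsilon\le1/10$ give (2). ∎

**Proof of Corollary 1.** For $y\in\{\pm1\}$ and real $z$,
$$\Pr_\vartheta[\operatorname{sgn}(z-\vartheta)\ne y]\le|y-z|/2.\tag{10}$$
If $\|\Pi_{>k}c\|\le\varepsilon$, then $p=\Pi_{\le k}c$ satisfies
$$\|p\|\le1,\qquad R(p)\le2\Pr[c(x)\ne y]+\varepsilon.\tag{11}$$
Substitute (11) into (2), apply (10), and take the infimum over $c$. ∎

**Optimality in $d$.** Let $y=p(x)$ with $p$ uniform on the unit sphere of $\mathcal H_k$, and suppose that $n\le N_k/2$. Let $p_\perp$ be the projection of $p$ onto the subspace vanishing at all labeled inputs. Then $\mathbb E\|p_\perp\|\ge\mathbb E\|p_\perp\|^2\ge1/2$. Replacing $p_\perp$ by $-p_\perp$ preserves both the prior and the observations. By the triangle inequality and (F4), every learner has expected risk at least $\mathbb E\|p_\perp\|_1\ge3^{-k-1}/2$. The right side of (2) is at most $6\varepsilon$, so (2) cannot hold for small $\varepsilon$.

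## D Proof of Theorem 2

By enlarging $C$, we may assume that $L/\sqrt d$ and $L^{3/2}/\beta$ are below a small absolute constant. By (F1), with probability at least $1-3/d$,
$$\max_i|v\cdot x_i|\le\sqrt{2L/d},\qquad \max_{i\ne l}x_i\cdot x_l\le1/2.$$
Fix such inputs and any coefficients, and discard the zero coefficients. A constant predictor has error $1/2$, so assume that some index $i\ge1$ remains. Define
$$V_i(u)=x_i\cdot u-1+\frac{\log|c_i|}s,\qquad V_0=\frac{\log|c_0|}s,\qquad V^*=\max_{i\ge1}V_i.$$
The $i$th term of (3) has absolute value $e^{sV_i}$. Put
$$H=\frac{d^{1/4}}{\sqrt L},\qquad \Delta=\frac{4H\sqrt{2L}}d+\frac Ls,\qquad \sigma=24\sqrt d\,\Delta\le1.$$

**One term dominates.** Write $u=g/|g|$ with $g$ standard Gaussian. Call $g$ good if $|g|\le2\sqrt d$ and $\max_i|x_i\cdot u|\le1/8$. This has probability $1-O(1/d)$.

For a level $a\in[-\infty,\infty)$, let $B_i$ be the set of good $g$ at which $i$ is the unique maximizer among positive indices and $V_i(u)\ge a$. Ties have probability zero. For $g\in B_i$, the direction of $g+\sigma x_i$ is $\chi u+\sigma'x_i$, where
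$$\sigma'=\frac\sigma{|g+\sigma x_i|}\ge8\Delta,\qquad |\chi-1|\le\sigma'.$$
The shift increases each difference $V_i-V_l$, for $l\ge1$ and $l\ne i$, by
$$(\chi-1)(x_i-x_l)\cdot u+\sigma'(1-x_i\cdot x_l)\ge\sigma'/4\ge2\Delta.$$
It also increases $V_i$ by at least $2\Delta$. The sets $B_i+\sigma x_i$ are therefore disjoint. On their union, the maximizer leads the other positive indices by at least $2\Delta$, and $V^*\ge a+2\Delta$.

By the Gaussian change of measure, this union has probability
$$\sum_i\mathbb E\big[\mathbf 1_{B_i}(g)\,e^{-\sigma x_i\cdot g-\sigma^2/2}\big]\ge\mu(V^*\ge a)-\omega,\qquad \omega=O\big(1/d+\sigma\sqrt L\big).$$
Here we used $e^{-z}\ge1-z$ and $\mathbb E\max_i|x_i\cdot g|\le\sqrt{2L}$.

Taking $a=-\infty$ shows that the lead among positive indices is at least $2\Delta$ outside a set of measure $\omega$. If $c_0\ne0$, taking $a=V_0-\Delta$ shows that $\mu(|V^*-V_0|<\Delta)\le\omega$. Thus, outside a set of measure $2\omega$, one index in $\{0,\dots,n\}$ leads all the others by at least $\Delta$.

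**Reflection.** Let $u'=u-2(v\cdot u)v$. By Markov's inequality, $|v\cdot u|\le H/\sqrt d$ outside a set of measure $1/H$. For such $u$, each $V_i$ changes by at most $2H\sqrt{2L}/d$ between $u$ and $u'$. The leading index keeps a lead of at least $L/s>(\log n)/s$. Its term therefore determines the sign of $f$ at both points.

The set where $\operatorname{sgn}f(u)=\operatorname{sgn}f(u')$ is reflection-invariant and has measure at least $1-2\omega-1/H$. Reflection flips the label, so exactly half of this set is misclassified. Finally, $\omega=O(1/H+L^{3/2}/\beta)$. ∎

## E Proof of Proposition 2

Each update has supremum norm at most $\alpha$, so $|f_t|<1$ and $r_i=y_i$ throughout. Let $c(x)=\operatorname{sgn}(v\cdot x)$. By Proposition 1 and the orthogonality of martingale differences,
$$\mathbb E\Big\|\frac{f_T}{\eta T}-A\Gamma c\Big\|^2\le\frac{21}T.$$

Put $\Lambda(x)=\sqrt d\,v\cdot x$. Then $\Pi_0c=0$ and $\Pi_1c=(\mathbb E|\Lambda|)\Lambda$. For $b=2$, (F2) gives $\sqrt d\,\gamma_1=\frac12\mathbb E|\Lambda-\Lambda'|$, where $\Lambda'$ is an independent copy. By the moment bounds in (F1), both expectations exceed a positive absolute constant. Moreover $\lambda_1\ge1/2$ by (F3), and $\|\Pi_{>1}A\Gamma c\|=O(1/d)$ by (4).

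Thus $f_T$ is a positive multiple of $\Lambda+z$, where $\mathbb E\|z\|^2=O(1/d+d/T)$. For every $a>0$, the expected error is at most
$$\mu(|\Lambda|\le a)+\mathbb E\|z\|^2/a^2\le a+\mathbb E\|z\|^2/a^2.$$
Optimize $a$ and use $n=2T$. ∎

## F Proof of Proposition 3

Let $\|\cdot\|_K$ be the norm of the reproducing kernel Hilbert space. The integral operator of $K$ has largest eigenvalue $Z$, so $\|f\|^2\le Z\|f\|_K^2$.

By Markov's inequality, $\sum_{i\ne l}K(x_i,x_l)\le1/2$ with probability at least $1-2n^2Z$. On this event the Gram matrix is at least $I/2$. The minimum-norm interpolant $g$ of the labels then satisfies $\|g\|_K^2\le2n$ and $U(g)\le2\|g\|^2\le4nZ$.

Convexity gives $\frac d{dt}\frac12\|f_t-g\|_K^2\le J(g)-J(f_t)$, and $J(f_t)$ is nonincreasing. Integrating,
$$\|f_t-g\|_K^2+2tw\,U(f_t)\le2n+8twnZ.$$
If $4twZ\le1$, then $\|f_t\|_K\le(2+\sqrt2)\sqrt n$, so $\|f_t\|^2\le12nZ$. Otherwise $U(f_t)\le8nZ$, and the spectral gap gives $\operatorname{Var}_\mu f_t\le8nZ/\iota$.

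For balanced labels in $\{\pm1\}$, every constant has risk at least $1$. Hence $R(f_t)\ge1-\sqrt{\operatorname{Var}_\mu f_t}$. ∎

## G Proof of Proposition 4

Let $G$ be standard Gaussian. Put $\psi_\infty(z)=b\Pr[G\le z]^{b-1}$ and $q_j=\mathrm{He}_j/\sqrt{j!}$. Then $\kappa_j=\mathbb E[\psi_\infty(G)q_j(G)]$, with $\kappa_0=1$ and $|\kappa_j|\le\sqrt b$.

**Positive degrees.** We use the recurrence $zq_j=\sqrt{j+1}\,q_{j+1}+\sqrt j\,q_{j-1}$. By induction, it gives $q_j(z)\ge2q_{j-1}(z)\ge2$ for $1\le j\le k$ and $z\ge3\sqrt k$.

We have $\Pr[G\ge3\sqrt k]\ge e^{-10k}\ge b^{-1/2}$. Below $3\sqrt k$, it follows that $\psi_\infty\le be^{-(b-1)/\sqrt b}\le1/3$. Since $\mathbb E\psi_\infty(G)=1$,
$$\kappa_j\ge2\big(1-\tfrac13\big)-\tfrac13\mathbb E|q_j(G)|\ge1.$$

**A negative degree.** The Hermite generating function gives
$$\sum_{j\ge0}\kappa_j\frac{z^j}{\sqrt{j!}}=\mathbb E\psi_\infty(G+z)\le b.\tag{12}$$
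Let $j_0=\lfloor(\log b)/20\rfloor$, $z=2e^{40}\sqrt{j_0}$ and $j_1=\lceil4ez^2\rceil=O(\log b)$. By the first part, the term of degree $j_0$ is at least $(2e^{40})^{j_0}\ge2b$. For $j>j_1$ we have $z^j/\sqrt{j!}\le2^{-j}$, so these terms total at most $\sqrt b$ in absolute value.

If $\kappa_j\ge0$ for all $j\le j_1$, the left side of (12) would be at least $2b-\sqrt b>b$. This is a contradiction. ∎

## H Proof of Theorem 3

In this appendix, constants in $O(\cdot)$ may depend on $k,b,\varepsilon$. Take $d_0$ large enough for (7). Put $\eta=\alpha(1-2^{-m})/M$, so that $\eta T=\sqrt N/\varepsilon$.

Let $I_0$ be the labeled inputs and let $I_1$ be the next $n$ pool points. By exchangeability, it suffices to bound the expected error on $I_1$. Let $\hat R_0$ and $\hat R_1$ be the empirical absolute losses on these sets, and write $|z|_I=\frac1n\sum_{u\in I}|z(u)|$.

Let $r_{t,i}=\operatorname{sgn}(y_i-f_t(x_i))$ for all $i\le n$. Split $\psi=\psi_{\le k}+\psi_{>k}$ according to its expansion in the $Q_j$, and define
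$$p_t=\frac\eta n\sum_{l<t}\sum_{i\le n}r_{l,i}\,\psi_{\le k}(x_i\cdot{}),\qquad z_t=f_t-p_t.$$

**Step 1: the remainder.** We show that
$$\mathbb E|z_t|_I\le2\varepsilon\qquad\text{for }I\in\{I_0,I_1\}\text{ and }t\le T.\tag{13}$$
Almost surely, no choice of batch and residual signs makes $S_t$ vanish at a pool point. Condition on the data, the past and the labeled batch. As in Appendix B, the mean update at a pool point $u$ is $\eta\sum_{u'}h_t(u')K(u',u)$, with the sum over the pool.

Now average over the labeled batch and divide by $\eta$. The result differs from $\frac1n\sum_ir_{t,i}\psi_{\le k}(x_i\cdot u)$ by four errors. We bound each *uniformly over the residual signs*, which is what permits reuse of the labels.

*(a) Other pool points.* They contribute at most $\sum_{u'\ne u}K(u',u)$. Its expectation is at most $MZ\le2e^{-d/16}$.

*(b) Replacing $h_t$ by $g_t$.* The error is at most twice the probability that two distinct batch points have inner products with $u$ within $(\log b)/s$ of each other. By (F1), its expectation is at most $b^2(\log b)/\beta$.

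*(c) Replacing empirical ranks by $F$.* Let $\hat F_u$ be the empirical distribution function of $\tau_i=x_i\cdot u$. Point $i$ is nearest within the batch with probability
$$\pi_i=\hat F_u(\tau_i)^b-(\hat F_u(\tau_i)-1/n)^b.$$
The mean value theorem gives $|n\pi_i-\psi(\tau_i)|\le b^2(\sup|\hat F_u-F|+1/n)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the expectation of the right side is $O(n^{-1/2})$. If $u$ is itself labeled, its own term changes $\hat F_u$ by at most $1/n$.

*(d) High degrees.* The error has $|\cdot|_I$ norm at most $\|\Psi_I\|_{\rm op}/n$, where $\Psi_I=(\psi_{>k}(x_i\cdot u))_{u\in I,\,i\le n}$.

To bound this matrix we use Rudelson's inequality [26, Theorem 5.48]. For i.i.d. random vectors $Y_1,\dots,Y_n$ and an absolute constant $C$,
$$\mathbb E\Big\|\sum_iY_i\otimes Y_i\Big\|_{\rm op}\le2n\|\mathbb EY_1\otimes Y_1\|_{\rm op}+C\log n\;\mathbb E\max_i|Y_i|^2.\tag{14}$$
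The bound is dimension-free, so it extends to separable Hilbert spaces by finite-dimensional projection.

First apply (14) to the functions $\psi_{>k}(x_i\cdot{})\in L^2(\mu)$. They have squared norm at most $b$. By (4), their second-moment operator has norm at most $b/N_{k+1}$. Their Gram matrix $\Sigma$ therefore satisfies $\mathbb E\|\Sigma\|_{\rm op}=O(n/N_{k+1}+\log n)$.

Given the $x_i$, the rows of $\Psi_{I_1}$ are i.i.d. with second-moment matrix $\Sigma$. Unconditionally, the squared norm of each row is a sum of $n$ i.i.d. terms. Their mean is at most $b$, and their variance is $O(1)$ by (F4) and $\psi\le b$. The expected largest squared row norm is thus at most $nb+\sqrt{n\cdot O(n)}=O(n)$. A second application of (14) gives
$$\mathbb E\|\Psi_{I_1}\|_{\rm op}/n=O\big(N_{k+1}^{-1/2}+\sqrt{(\log n)/n}\big).$$

For $\Psi_{I_0}$, choose a uniformly random subset of indices. Keep the rows in this subset and the columns in its complement. The off-diagonal part of $\Psi_{I_0}$ is four times the average of this block, and each block is distributed as a submatrix of $\Psi_{I_1}$. The off-diagonal part therefore obeys the same bound. The diagonal entries equal $\psi_{>k}(1)=O(\sqrt{N_k})$.

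Summed over all steps, errors (a)–(d) contribute to $\mathbb E|z_t|_I$ at most
$$\frac{\sqrt N}\varepsilon\cdot O\Big(e^{-d/16}+d^{-k}+N_{k+1}^{-1/2}+\sqrt{\frac{\log n}n}+\frac{\sqrt{N_k}}n\Big).$$
This is at most $\varepsilon$ when $C_1$ and $d_0$ are large enough.

The rest of $z_t(u)$ is a martingale given the data. Each update has absolute value at most $\alpha$, so this martingale has root mean square at most $\alpha\sqrt T\le2\eta M\sqrt T\le\varepsilon$. This proves (13).

**Step 2: empirical risk.** Equip $\mathcal P_k$ with the squared norm $\|q\|_\Gamma^2=\sum_{j\le k}\|\Pi_jq\|^2/\gamma_j$. By (F2), its reproducing kernel is $\psi_{\le k}(x\cdot u)$.

Fix $c$ and $p$ as in (11), so that $\|p\|_\Gamma^2\le\sqrt N$. The reproducing property and the subgradient inequality give
$$\|p_{t+1}-p\|_\Gamma^2\le\|p_t-p\|_\Gamma^2+2\eta\big(\hat R_0(p)-\hat R_0(p_t)+2|z_t|_{I_0}\big)+\eta^2\psi_{\le k}(1).$$
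For large $d$ we have $\eta\psi_{\le k}(1)=O(N/T)\le\varepsilon$. Sum over $t$ and use (13). With $\bar p=\frac1T\sum_{t<T}p_t$, we obtain
$$\mathbb E\hat R_0(\bar p)\le R(p)+5\varepsilon.\tag{15}$$

**Step 3: the unlabeled points.** Put $B=3^{k+2}$ and
$$\Delta=\sum_{a\in\{0,1\}}\ \sup_{q\in\mathcal P_k,\ \|q\|\le B}|\hat R_a(q)-R(q)|.$$
Symmetrization and the contraction inequality give $\mathbb E\Delta=O(\sqrt{N_k/n})\le\varepsilon$.

If $\|\bar p\|\le B$, then $\hat R_1(\bar p)\le\hat R_0(\bar p)+\Delta$. Otherwise put $q=B\bar p/\|\bar p\|$. By (F4), $R(q)\ge\|q\|_1-1\ge2$. Convexity and $\hat R_0(0)=1$ then give $\max\{1,\hat R_0(\bar p)\}\ge2-\Delta$. In both cases,
$$\min\{\hat R_1(\bar p),2\}\le\hat R_0(\bar p)+2\Delta.$$

By (10), the error on $I_1$, averaged over $\vartheta$, is at most
$$\tfrac12\big(\min\{\hat R_1(\bar p),2\}+|\bar f-\bar p|_{I_1}\big).$$
By (11), (13) and (15), its expectation is at most $\Pr[c(x)\ne y]+5\varepsilon$. Taking the infimum over $c$ completes the proof. ∎
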